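# CONDITION NUMBER BARRIERS FOR ITERATIVE HARD THRESHOLDING WITH ENTRY SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized iterative hard thresholding (NIHT) recovers every low rank matrix, whatever its singular values, from an order optimal number of Gaussian measurements. We show that this guarantee has no counterpart for sampled entries, even for incoherent matrices. For each fixed sampling probability $\delta<1$ and each rank $\sqrt n\le r\le n/\log^3n$, we construct an $n\times n$ matrix of bounded coherence and condition number $O(\sqrt{n/r})$ on which, with high probability, every NIHT iterate has relative error at least $\sqrt{1-\delta}-o(1)$. For fixed $\delta$ and a sufficiently large fixed coherence bound, we show that the critical condition number has exact order $\sqrt n$ in two settings: NIHT at rank three with symmetric sampling, and NIHT with stepsize capped at $1/\delta$ at rank two with independent sampling. For the constant stepsize $1/\delta$ and zero initialization, failure occurs even with random singular vectors. With fixed rank, singular values $\kappa,1,\dots,1$ and $\log^4n/n\le\delta\le n^{-\alpha}$, a sample of $(2-\alpha)\kappa^2n\log n$ entries is too small. Nuclear norm minimization recovers all of these matrices with probability tending to one.

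**Key words.** Matrix completion, hard thresholding, condition number, incoherence, lower bounds

**AMS subject classifications.** 15A83, 60B20, 65F10, 90C26

## 1. Introduction.

A matrix of low rank can often be reconstructed from a small fraction of its entries. Among the simplest methods for this task are those that alternate a gradient step with the operator $H_r$, which truncates a singular value decomposition after $r$ terms. Tanner and Wei [13] equipped this iteration with an adaptive stepsize, obtaining NIHT. They proved that it recovers every rank $r$ matrix when the sensing operator has restricted isometry constant $R_{3r}<1/5$. The singular values of the matrix play no role in that theorem.

Entry sensing does not satisfy the hypothesis, but the experiments in [13] suggest that little is lost. With sampled entries, NIHT worked close to the minimum number of measurements and outperformed nuclear norm minimization (NNM). It also behaved alike on the two random matrix models tested. For NNM, an incoherence assumption is known to be a complete substitute for restricted isometry [3, 4]. This paper asks whether the same substitution is possible for NIHT, and shows that it is not.

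Let $M\in\mathbb R^{n\times n}$ have rank $r$ and condition number $\kappa(M)=\sigma_1(M)/\sigma_r(M)$. For a set $\Omega$ of positions, $P_\Omega$ sets the entries outside $\Omega$ to zero. Under *independent sampling*, each position belongs to $\Omega$ independently with probability $\delta$. Under *symmetric sampling*, $M$ is symmetric, and the positions on and above the diagonal are sampled in this way and then reflected.

**Definition 1.1** (Coherence, [3]). *A rank $r$ matrix $M=U\Sigma V^*$ has coherence at most $\chi$ if every row of $U$ and of $V$ has squared norm at most $\chi r/n$.*

**Algorithm 1** (NIHT with entry sensing, [13]). Set $X^0=H_r(P_\Omega M)$. For $j=0,1,\dots$:

1. Let $P^j_U$ be the projection onto the top $r$ left singular vectors of $X^j$.
2. Set $G^j=P_\Omega(M-X^j)$ and $Z^j=P_U^jG^j$.
3. Set $\mu_j=\|Z^j\|_F^2/\|P_\Omega Z^j\|_F^2$.
4. Set $W^j=X^j+\mu_jG^j$ and $X^{j+1}=H_r(W^j)$.

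Since $\|Z^j\|_F^2=\langle P_\Omega Z^j,G^j\rangle$, the stepsize is defined unless $Z^j=0$, in which case we take $\mu_j=1/\delta$. Always $\mu_j\ge1$. *Capped NIHT* uses $\min(\mu_j,1/\delta)$ in place of $\mu_j$.

Throughout, $n$ is sufficiently large, $M$ is chosen independently of $\Omega$, and "with high probability" means with probability $1-O(n^{-3})$. The first result concerns Algorithm 1 without modification.

**Theorem 1.2.** *Fix $\delta\in(0,1)$ and let $\sqrt n\le r\le n/\log^3n$. There is a rank $r$ matrix $M$ with coherence at most $5$ and $\kappa(M)\le C(\delta)\sqrt{n/r}$ such that, under independent sampling, with high probability the NIHT iterates satisfy*
$$\inf_{j\ge0}\|X^j-M\|_F\ge\big(\sqrt{1-\delta}-o(1)\big)\|M\|_F .$$

Thus NIHT can do essentially no better than filling the missing entries with zeros. This happens although the ratio $\rho=r(2n-r)/(\delta n^2)$ of unknowns to measurements tends to zero, and with a condition number as small as $O(\log^{3/2}n)$. The event $|\Omega|=\lfloor\delta n^2\rfloor$ has probability at least $c/n$. So the conclusion also holds, with probability $1-O(n^{-2})$, for the fixed size samples used in [13].

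At bounded rank, the next two theorems identify the order of the critical condition number. Both allow as few as $n\log^2n$ missing entries. Fix $\delta_0\in(0,1)$ and assume
$$\delta_0\le\delta\le1-\log^2n/n. \tag{1.1}$$

**Theorem 1.3.** *Assume (1.1), and consider either of the following settings:*

- *(S) NIHT with $r=3$ and symmetric sampling;*
- *(I) capped NIHT with $r=2$ and independent sampling.*

*There is a rank $r$ matrix $M$, positive semidefinite in setting (S), with coherence at most $\chi(\delta_0)$ and*
$$\kappa(M)\le2\sqrt{n/(\delta(1-\delta))},$$
*such that with high probability the iterates converge, but $\|X^j-M\|_F\ge\sigma_r(M)$ for all $j\ge1$.*

**Theorem 1.4.** *Fix $r$ and $\chi$, and assume (1.1). There is $c=c(\delta_0,r,\chi)>0$ with the following property. If $M$ has rank $r$, coherence at most $\chi$ and $\kappa(M)\le c\sqrt{n/(1-\delta)}$, then under either sampling model, with high probability NIHT and capped NIHT converge linearly to $M$.*

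The last result concerns the constant stepsize iteration, also called singular value projection (SVP) [8], in the form
$$X^0=0,\qquad X^{j+1}=H_r\big(X^j+\delta^{-1}P_\Omega(M-X^j)\big). \tag{1.2}$$
We say that SVP *fails* if
$$\|X^j-M\|_F\,\|X^{j+1}-M\|_F\ge\sigma_r(M)^2\quad\text{for all }j\ge1. \tag{1.3}$$

**Theorem 1.5.** *Consider independent sampling and $r\ge2$.*

*(a) There are absolute constants $C,c>0$ such that, whenever $\chi\ge C$ and*
$$C\chi r\log^2n/n\le\delta\le\min\{1/4,\ c\kappa^2\chi r/n\},$$
*SVP fails with high probability on some matrix of rank $r$, coherence at most $\chi$ and condition number $\kappa$.*

*(b) Fix $r$ and $\alpha\in(0,1)$. Let $M=U\,\mathrm{diag}(\kappa,1,\dots,1)V^*$, where $U$ and $V$ are independent uniformly distributed orthonormal $r$-frames. If*
$$\log^4n/n\le\delta\le\min\{n^{-\alpha},\ (2-\alpha)\kappa^2\log n/n\},$$
*then SVP fails with probability $1-o(1)$.*

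Dependence on $\kappa$ is familiar from sufficient conditions for non-convex completion. Ding and Chen [5] proved convergence of (1.2) for positive semidefinite matrices when $\delta\gtrsim\kappa^6\chi^4r^6\log n/n$. Wei, Cai, Chan and Leung [16] proved convergence of Riemannian descent from about $\kappa n^{3/2}$ entries, up to factors involving rank, coherence and logarithms. Theorem 1.4 follows their strategy and is included to show that Theorem 1.3 is sharp. Staged methods avoid polynomial dependence on $\kappa$ [2, 7, 9], and the poor numerical performance of many algorithms on ill-conditioned matrices is documented in [11].

The closest lower bound we know is due to Cai, Lu and You [2, Section 3.3]. They show, on an explicit family, that $\delta$ must be of order $\kappa^2\chi r/n$ for the spectral estimator to reach the neighborhood required by their local analysis. That result concerns the starting point and leaves open whether later iterations repair it. Our lower bounds control all iterations, and Theorem 1.5(a) turns the same rate into a necessary condition for convergence of SVP.

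Section 2 contains the proofs for NIHT. Section 3 treats the constant stepsize and verifies that NNM succeeds on every example. Section 4 records what is not settled.

## 2. NIHT with entry sensing.

Replacing missing entries by zeros creates spurious singular values, and the largest of them come from the rows and columns of largest norm. This localization is the phenomenon behind the trimming step in [10]. If a spurious singular value exceeds a true one, $H_r$ spends a unit of rank on copying a row together with its zeros. The copied zeros produce no residual, so the gradient does not correct them. We show that this allocation of rank can be permanent.

We write $\|\cdot\|$ for the operator norm. For $Y$ of rank $r$, with column and row projections $P_U$ and $P_V$, the tangent space $T(Y)$ has projection $P_{T(Y)}N=N-(I-P_U)N(I-P_V)$. We use three perturbation bounds:
$$\|H_r(Y+N)-Y\|_F\le2\sqrt{2r}\,\|N\|, \tag{2.1}$$
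$$\|H_r(Y+N)-Y-P_{T(Y)}N\|_F\le10\|N\|_F^2/\sigma_r(Y), \tag{2.2}$$
$$\|P_U-P_{U'}\|\le\frac{\|Y-Y'\|}{\sigma_r(Y)},\qquad\|P_{T(Y)}-P_{T(Y')}\|\le\frac{2\|Y-Y'\|}{\sigma_r(Y)}. \tag{2.3}$$
The first needs only $\operatorname{rank}Y\le r$ and follows from $\sigma_{r+1}(Y+N)\le\|N\|$. The second is [15, Proposition 1]. In the third, $Y'$ also has rank $r$, and the bounds follow from $(I-P_{U'})Y=(I-P_{U'})(Y-Y')$ and its analogue for rows.

We also use two concentration bounds, each valid with probability at least $1-n^{-4}$ and with an absolute constant $C$. First, let $A_i$ be independent positive semidefinite matrices of dimension at most $n^2$, with $\|A_i\|\le R$, and put $\bar A=\sum\mathbb EA_i$. The matrix Bernstein inequality [14] gives
$$\Big\|\sum A_i-\bar A\Big\|\le C\Big(\sqrt{R\|\bar A\|\log n}+R\log n\Big). \tag{2.4}$$
Second, let $N$ have at most $n$ rows and columns and centered entries bounded by $b$, which are independent or independent up to symmetry. If every row and column has expected squared norm at most $\tau^2$, then [1, Corollary 3.12 and Remark 3.13] gives
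$$\|N\|\le C(\tau+b\sqrt{\log n}). \tag{2.5}$$

In either sampling model, (2.4) implies, for a fixed subspace $T_0$ of matrices,
$$\max_{i,l}\|P_{T_0}(e_ie_l^*)\|_F^2=o(1/\log n)\quad\Longrightarrow\quad\|P_{T_0}P_\Omega P_{T_0}-\delta P_{T_0}\|=o(1). \tag{2.6}$$

**2.1. The first step and the local iteration.** The two lemmas below are deterministic. Their constants depend only on $r$ and on a lower bound $\delta_0$ for $\delta$. A matrix written $O(t)$ has Frobenius norm at most $Ct$.

Write $M=L+\Delta$, let $S$ be a set of positions, and put $L_0=P_{S^c}L$. Assume that
$$\text{every matrix equal to a multiple of }L_0\text{ outside }S\text{ has rank at most }r. \tag{2.7}$$
Define
$$Y_0=\delta L_0+P_{S\cap\Omega}L,\qquad\widehat X=L_0+P_{S\cap\Omega}L.$$
Then $P_\Omega\widehat X=P_\Omega L$, but $\widehat X$ vanishes at the unobserved positions of $S$.

**Lemma 2.1.** *Let $\Xi=P_\Omega L_0-\delta L_0$. Suppose that $\|\Xi\|\le\zeta$, that $\|\Delta\|_F\le\zeta$, and that $(1-\delta)L_0=Y_0Q$ with $\|Q\|\le2/\delta$. If $\theta=\zeta/((1-\delta)\|L_0\|_F)$ is sufficiently small, then NIHT and capped NIHT satisfy $\mu_0\le3/(2\delta)$ and*
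$$\|P_\Omega M-Y_0\|+\|W^0-\widehat X\|+\|X^1-\widehat X\|_F\le C\zeta.$$

*Proof.* We have $P_\Omega M=Y_0+\Xi+P_\Omega\Delta$, so $X^0=Y_0+O(\zeta)$ by (2.1). Hence
$$G^0=\delta(1-\delta)L_0+(1-\delta)\Xi+O(\zeta).$$
The matrix $P_U^0\Xi$ has rank at most $r$, so it is $O(\zeta)$. Moreover,
$$(I-P_U^0)(1-\delta)L_0=(I-P_U^0)(Y_0-X^0)Q=O(\zeta).$$
Therefore $Z^0=\delta(1-\delta)L_0+O(\zeta)$. Since
$$\big|\|P_\Omega L_0\|_F^2-\delta\|L_0\|_F^2\big|=|\langle\Xi,L_0\rangle|\le\sqrt r\,\zeta\|L_0\|_F,$$
we obtain $\delta\mu_0=1+O(\theta)$, with or without the cap. It follows that
$$W^0-\widehat X=(\delta\mu_0-1)(1-\delta)L_0+\mu_0(1-\delta)\Xi+O(\zeta)$$
has operator norm at most $C\zeta$. Another application of (2.1) completes the proof. ∎

Now suppose that $\widehat X$ has rank exactly $r$, and put $s=\sigma_r(\widehat X)$ and $T=T(\widehat X)$. By (2.7), if a rank $r$ matrix $Y$ equals $L_0$ outside $S$, then $T(Y)$ contains every matrix supported on $S$. In particular $P_T=P_S+P_{T_0}$, where $T_0$ consists of the members of $T$ that vanish on $S$.

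Split the displacement of a matrix $X$ as
$$X-\widehat X=K+D+B,$$
with $K$ supported on $S\setminus\Omega$, $D$ on $S\cap\Omega$, and $B$ on $S^c$. Put $x=\|D\|_F$, $w=\|B\|_F$ and $\varepsilon=\|\Delta\|_F$. The next lemma shows that the unobserved part $K$ moves only at second order.

**Lemma 2.2.** *Let $\eta$ be sufficiently small. Suppose that $\|P_{T_0}P_\Omega P_{T_0}-\delta P_{T_0}\|\le\eta$, that $\operatorname{rank}X\le r$, and that $\|X-\widehat X\|_F$ and $\varepsilon$ are at most $\eta s$. Then*
$$B=P_{T_0}B+O(\eta w). \tag{2.8}$$
*If $1\le\mu\le3/(2\delta)$, the corresponding quantities for $X^+=H_r(X+\mu P_\Omega(M-X))$ satisfy*
$$
\begin{aligned}
w^+&\le(|1-\delta\mu|+C\eta)\,w+C\varepsilon,\\
x^+&\le(\mu-1)\,x+C(w+\varepsilon),\\
\|K^+-K\|_F&\le C(w+\varepsilon)^2/s.
\end{aligned}\tag{2.9}
$$

*Proof.* Put $Y=\widehat X+K+D$ and $Y^+=Y-\mu D$. Both equal $L_0$ outside $S$ and lie within $C\eta s$ of $\widehat X$. So both have rank $r$ and $r$th singular value at least $s/2$. By (2.3), their tangent projections are within $C\eta$ of $P_T$.

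Since $X=Y+B=H_r(Y+B)$, inequality (2.2) gives $B=P_{T(Y)}B+O(w^2/s)$. This proves (2.8).

Next, $X+\mu P_\Omega(M-X)=Y^++N$, where $N=B-\mu P_\Omega B+\mu P_\Omega\Delta$. By (2.2),
$$X^+=Y^++P_{T(Y^+)}N+O\big((w+\varepsilon)^2/s\big).$$
On $S$, the middle term equals $P_SN=\mu P_{S\cap\Omega}\Delta$ exactly. This gives the last two bounds in (2.9). Outside $S$, the middle term is $P_{T_0}N+O(\eta(w+\varepsilon))$. By (2.8) and the hypothesis on $T_0$,
$$P_{T_0}N=(1-\delta\mu)P_{T_0}B+O(\eta w+\varepsilon),$$
which gives the first bound. ∎

**2.2. Proof of Theorem 1.4.** Here constants may also depend on $\chi$. Take $S=\emptyset$, $L=M$ and $\Delta=0$, so that $\widehat X=M$ and $T_0=T$.

The rows and columns of $M$ have norm at most $\sigma_1(M)\sqrt{\chi r/n}$, and its entries are bounded by $\sigma_1(M)\chi r/n$. By (2.5) and (1.1), Lemma 2.1 applies with
$$\zeta=C\sigma_1(M)\sqrt{(1-\delta)/n},\qquad Q=\tfrac{1-\delta}{\delta}I,\qquad\theta=o(1).$$
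Fix a small $\eta$. If the constant $c$ in the theorem is small enough, then $\|X^1-M\|_F\le C\zeta\le\eta\sigma_r(M)$. The hypothesis on $T_0$ in Lemma 2.2 holds by (2.6).

Suppose that $\|X^j-M\|_F\le\eta\sigma_r(M)$. Since $Z^j\in T(X^j)$, (2.3) gives $\|Z^j-P_TZ^j\|_F\le2\eta\|Z^j\|_F$. Hence $\|P_\Omega Z^j\|_F^2=(\delta+O(\eta))\|Z^j\|_F^2$, and so $\delta\mu_j=1+O(\eta)$. By (2.9),
$$\|X^{j+1}-M\|_F\le C\eta\|X^j-M\|_F\le\tfrac12\|X^j-M\|_F.$$
Induction proves the theorem. ∎

For later use, the proof also shows that for all $j\ge0$,
$$\mu_j\le3/(2\delta),\qquad\|P_\Omega M-\delta M\|+\|W^j-M\|\le C\sigma_1(M)/\sqrt n. \tag{2.10}$$

**2.3. Proof of Theorem 1.2.** In this construction, zero-filled rows occupy $r-1$ units of rank. The remaining unit goes to a well behaved block, which alone determines the stepsize.

Put $\ell=\lfloor n/(4r)\rfloor$, $k=\lfloor n/4\rfloor$, $\sigma_*=\sqrt{\delta(1-\delta)/2}$ and $\varepsilon=\delta\sigma_*/4$. Since $r\ge\sqrt n$, we can divide $r-1$ rows into $t\ge1$ groups, each of size between $\ell$ and $2\ell$. Let $M=M_1+M_0+\Delta$ consist of the following constant blocks, placed on disjoint rows and columns:

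- $M_1$ has one block for each group, with $\ell^2$ columns and entries $1/\ell$.
- $M_0$ is a single $k\times k$ block with entries $1/k$.
- $\Delta$ has $r-1-t$ blocks of size $\ell\times\ell$ with entries $\varepsilon/\ell$.

The blocks fit because $t\ell^2\le r\ell\le n/4$. The matrix $M$ has rank $r$, coherence at most $n/(r\ell)\le5$, and condition number at most $\sqrt{2\ell}/\varepsilon$.

Let $F=P_\Omega M_1$. The Gram matrix of the rows of one block of $F$ is a sum of $\ell^2$ independent positive semidefinite matrices of norm at most $2/\ell$. Its mean is $\delta(1-\delta)I+\delta^2\mathbf 1\mathbf 1^*$. Conjugate by the inverse square root of this mean and apply (2.4), using $\ell\ge\frac15\log^3n$. A union bound over the blocks shows that, with high probability,
$$\operatorname{rank}F=r-1,\qquad\sigma_{r-1}(F)\ge\sigma_*.$$

Let $\bar X^j,\bar W^j,\bar G^j,\bar\mu_j$ be produced by rank one NIHT on $M_0$ with the same $\Omega$. These matrices are supported on the block of $M_0$, and (2.10) applies to this run. We claim that
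$$X^j=F+\bar X^j\quad\text{for all }j\ge0. \tag{2.11}$$

Since $\Delta$ is entrywise nonnegative, $\|P_\Omega\Delta\|\le\|\Delta\|=\varepsilon$. The matrix $P_\Omega M_0$ has one singular value $\delta+o(1)$, and its others are $o(1)$. Thus $H_r(P_\Omega M)$ retains exactly $F$ and $\bar X^0$.

If (2.11) holds at step $j$, then $G^j=\bar G^j+P_\Omega\Delta$ and $P_U^jP_\Omega\Delta=0$. Therefore $\mu_j=\bar\mu_j$ and
$$W^j=F+\bar W^j+\bar\mu_jP_\Omega\Delta.$$
These three terms occupy disjoint rows and columns. The last has norm at most $3\sigma_*/8$. Uniformly in $j$, the second has one singular value $1+o(1)$ and all others $o(1)$. Thresholding therefore retains $F$ and $\bar X^{j+1}$, which proves (2.11).

With high probability a fraction $1-\delta+o(1)$ of the support of $M_1$ is unobserved. Hence
$$\|X^j-M\|_F^2\ge(1-\delta-o(1))\|M_1\|_F^2+\|\Delta\|_F^2.$$
Since $\|M_1\|_F^2=r-1\to\infty$ and $\|M_0\|_F=1$, the theorem follows. ∎

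**2.4. Proof of Theorem 1.3.** At bounded rank and coherence, a whole zero-filled block no longer fits within the rank budget. We use instead one row that is larger than the others by a constant factor $a$. Constants $C$ in this subsection depend only on $\delta_0$, and not on $a$. We fix $\eta$ first, then $a$, and then take $n$ large.

Let $k=\lfloor n/4\rfloor$ and $\nu=\sqrt{\delta(1-\delta)k}$. Let $f$ be the indicator vector of $\{2,\dots,k+1\}$, and put $u=ae_1+f$.

- In setting (I), let $L=uf^*$ and let $S$ be the first row.
- In setting (S), let $L=uu^*$ and let $S$ be the union of the first row and the first column.

In both cases $L_0=ff^*$ and (2.7) holds.

**Proposition 2.3.** *There is $a=a(\delta_0)$ such that the following holds with high probability. Let $M=L+\Delta$, where $\Delta$ is any matrix with $\varepsilon=\|\Delta\|_F\le\nu$ in setting (I), and $\Delta=0$ in setting (S). Then*
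$$\|X^j-L\|_F\ge2\nu\quad\text{whenever }j\ge1\text{ and }j\varepsilon^2\le\nu^2.$$
*If $\Delta=0$, then the iterates converge, every stepsize is at most $3/(2\delta)$, and $P_\Omega M$ and all $W^j$ have $r$th singular value greater than $2\nu/\delta$.*

*Proof.* *Step 1: the geometry at $\widehat X$.* Let $\omega$ be the indicator vector of those $l\in\{2,\dots,k+1\}$ with $(1,l)\in\Omega$, and let $d$ be their number. By (1.1) and the Chernoff bound, with high probability
$$d=(1+o(1))\delta k,\qquad k-d=(1+o(1))(1-\delta)k.$$
So $\omega_\perp=\omega-(d/k)f$ has norm $(1+o(1))\nu$.

For $t\in\{\delta,1\}$, put $A=I+\frac{ad}{tk^2}e_1f^*$, so that $\|A-I\|=o(1)$. In settings (I) and (S) respectively, the matrix $tff^*+P_{S\cap\Omega}L$ equals
$$A\big(tff^*+ae_1\omega_\perp^*\big),\qquad A\big(tff^*+ae_1\omega_\perp^*+a\omega_\perp e_1^*+\beta e_1e_1^*\big)A^*,$$
where $|\beta|\le Ca^2$. The vectors $e_1,f,\omega_\perp$ are orthogonal, and $\nu\to\infty$. Hence $Y_0$ and $\widehat X$ both have rank $r$ and $r$th singular value $(1+o(1))a\nu$.

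In (I), the column space of $\widehat X$ is spanned by $e_1,f$, and its row space by $\omega,f-\omega$. In (S), both are spanned by $e_1,\omega,f-\omega$. It follows that
$$\|P_{T_0}(e_ie_l^*)\|_F^2\le2/\min(d,k-d)=O(\log^{-2}n).$$
The space $T_0$ depends only on $\Omega\cap S$, and its members vanish on $S$. So (2.6) applies conditionally on $\Omega\cap S$.

*Step 2: the first iteration.* By (2.5), $\|\Xi\|\le C\nu$. Since $Y_0(f-\omega)=\delta(k-d)f$, we may take
$$Q=\frac{1-\delta}{\delta(k-d)}(f-\omega)f^*,$$
which has norm at most $2/\delta$. Lemma 2.1 applies with $\zeta=C\nu$ and $\theta=O(1/\nu)$, and gives $\|X^1-\widehat X\|_F\le C\nu$.

*Step 3: the stepsize.* Consider an iterate $X$ satisfying the hypotheses of Lemma 2.2, and symmetric in setting (S). Let $P$ be the projection onto the column space of $\widehat X$. By (2.3),
$$Z=-PD-PP_\Omega B+O\big(\eta(x+w)+\varepsilon\big). \tag{2.12}$$

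The matrix $PD$ is supported on $S\cap\Omega$ and has Frobenius norm at least $x/\sqrt2$. In (I) this holds because $PD=D$. In (S), $P$ preserves the first row of $D$, which carries at least half of its squared norm. It maps the rest of the first column, which is orthogonal to $e_1$ and $f-\omega$, to a multiple of $\omega$.

We claim that $\mu\le3/(2\delta)$. In (I) this follows from the cap. In (S) we have $\varepsilon=0$, and $B_0=P_{T_0}B$ is a symmetric member of $T$. Therefore
$$\|B_0\|_F^2=\|PB_0\|_F^2+\|(I-P)B_0P\|_F^2\le2\|PB_0\|_F^2.$$
Also $PB_0\in T_0$, and by (2.8),
$$PP_\Omega B=P\,P_{T_0}P_\Omega B=\delta PB_0+O(\eta w).$$
Put $\widetilde Z=PD+\delta PB_0$. Its two terms have disjoint supports, so
$$\|\widetilde Z\|_F\ge c(x+w),\qquad\|P_\Omega\widetilde Z\|_F^2\ge(\delta-\eta)\|\widetilde Z\|_F^2.$$
By (2.12), $Z=-\widetilde Z+O(\eta\|\widetilde Z\|_F)$. Hence $\mu\le(1+C\eta)/\delta$, which proves the claim.

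Equation (2.12) also gives $Z=-PD+O(\eta x+w+\varepsilon)$. Since $PD$ is supported on $\Omega$, there is $c_1>0$ such that $\mu\le3/2$ whenever $\eta\le c_1$ and $w+\varepsilon<c_1x$. If instead $w+\varepsilon\ge c_1x$, we use $\mu\le3/(2\delta)$. In both cases,
$$(\mu-1)x\le x/2+C(w+\varepsilon).$$

*Step 4: the induction.* Put $q=1-\delta_0/4$. For a sufficiently small fixed $\eta$, Step 3 and (2.9) give
$$w_{j+1}\le qw_j+C\varepsilon,\qquad x_{j+1}\le x_j/2+C(w_j+\varepsilon).$$
As long as the earlier iterates satisfy the hypotheses of Step 3, it follows that
$$x_j+w_j\le C(q^j\nu+\varepsilon),\qquad\|K^j\|_F\le C\nu+C(\nu^2+j\varepsilon^2)/s.$$
For $a\ge2$ we have $s\ge\nu$. So if $j\varepsilon^2\le\nu^2$, then
$$\|X^j-\widehat X\|_F+\|W^{j-1}-\widehat X\|\le C_2\nu,$$
with $C_2$ independent of $a$.

Choose $a$ so large that $(C_2+1)\nu\le\eta s$, and so that $P_\Omega M$ and the $W^j$ have $r$th singular value above $a\nu/2>2\nu/\delta$ and $(r+1)$st singular value below $a\nu/2$. Each truncation is then unique, and therefore preserves symmetry. This closes the induction.

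Since $\|\widehat X-L\|_F\ge a\sqrt{k-d}\ge(1-o(1))a\nu$, a large $a$ gives $\|X^j-L\|_F\ge2\nu$. When $\varepsilon=0$, both $x_j$ and $w_j$ decay geometrically and the increments of $K^j$ are summable, so the iterates converge. ∎

To deduce Theorem 1.3, take indicator vectors $g_1,\dots,g_{r-1}$ of disjoint $k$-element subsets of $\{k+2,\dots,n\}$, and put
$$M=L+\Delta,\qquad\Delta=\frac{\nu}{2k}\sum_{i<r}g_ig_i^*.$$
This matrix has rank $r$, coherence at most $3a^2$, $\sigma_r(M)=\nu/2$ and $\sigma_1(M)\le2k$. The stated bound on $\kappa(M)$ follows.

The run on $M$ coincides with the run on $L$. Indeed, the iterates for $L$ are supported on the first $k+1$ rows and columns. Inductively, $P_U^j$ annihilates $P_\Omega\Delta$, so the stepsizes agree. The additional block in each thresholded matrix has norm at most $3\nu/(2\delta)$, so by Proposition 2.3 it is discarded. Hence the iterates converge, and $\|X^j-M\|_F\ge2\nu-\|\Delta\|_F\ge\nu$ for all $j\ge1$. ∎

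Block structure makes the failure permanent, but a long delay does not require it. In setting (I), let $\Delta$ be any rank one matrix of norm at most $\nu$ whose singular vectors are orthogonal to those of $L$. Then $\kappa(M)\le2k/\varepsilon$. By Proposition 2.3, the error of capped NIHT stays at least $\nu\ge\sigma_2(M)$ for all $1\le j\le\delta(1-\delta)\kappa(M)^2/n$.

## 3. Comparison with other algorithms.

The normalization in NIHT damps errors at observed positions, so the errors that survive in Section 2 lie at unobserved ones. A constant stepsize $\mu=1/\delta>2$ instead amplifies errors concentrated on observed positions. A two-step energy, of the kind used for synchronous threshold networks [6, 12], reduces the analysis of this effect to the first iterate.

**Lemma 3.1.** *Let $\mu=1/\delta$ and*
$$\Psi(X,Y)=\|X-Y\|_F^2+2\mu\langle P_\Omega(X-M),Y-M\rangle.$$
*If $\Psi(X^1,Y)\le-2\mu\sigma_r(M)^2$ for some $Y$ of rank at most $r$, then SVP fails.*

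*Proof.* As a function of $Y$, $\Psi(X,Y)$ differs by a constant from $\|Y-X-\mu P_\Omega(M-X)\|_F^2$. Thus $X^{j+1}$ minimizes $\Psi(X^j,\cdot)$ over matrices of rank at most $r$. Since $\Psi$ is symmetric,
$$\Psi(X^j,X^{j+1})\le\Psi(X^{j-1},X^j)\le\dots\le\Psi(X^1,X^2)\le\Psi(X^1,Y).$$
The left side is at least $-2\mu\|X^j-M\|_F\|X^{j+1}-M\|_F$, which gives (1.3). ∎

**3.1. Proof of Theorem 1.5(a).** Put $t=\lfloor r/2\rfloor$, $k=\lfloor n/(2r)\rfloor$, $a=\sqrt\chi/2$ and $\varepsilon=\sqrt{k(k+a^2)}/\kappa$.

Let $L_0$ consist of $r-t$ all-ones blocks of size $k\times k$, on disjoint rows and columns. Form $L$ by adjoining to each of $t$ of these blocks a new row with $k$ entries equal to $a$. Let $S$ be the union of the new rows, so that (2.7) holds. Let $\Delta$ consist of $t$ further $k\times k$ blocks with entries $\varepsilon/k$, and put $M=L+\Delta$.

The hypotheses imply $a^2\le k$ and $\kappa\ge2$. So $M$ has rank $r$, coherence at most $\chi$, $\sigma_r(M)=\varepsilon$ and condition number $\kappa$. With $s=a\sqrt{k/\delta}$, the upper bound on $\delta$ gives $\varepsilon\le2\sqrt c\,s$.

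Put $D=(\mu-1)P_{S\cap\Omega}L$ and $K=P_{S\setminus\Omega}L$. With high probability, at least $t\delta k/2$ of the entries equal to $a$ are observed. Then $\|D\|_F^2\ge ts^2/4\ge rs^2/12$.

The matrix $L+D-K$ has rank at most $r$, and
$$\mu P_\Omega M-(L+D-K)=(\mu P_\Omega L_0-L_0)+\mu P_\Omega\Delta.$$
By (2.5), the right side has norm at most $C'(s/a+\varepsilon)$ with $C'$ absolute. Choose the constants of the theorem so that $a$ is large and $\varepsilon/s$ is small. Then (2.1) gives
$$X^1-M=D-K+R,\qquad\|R\|_F,\ \|\Delta\|_F\le\|D\|_F/100.$$
Take $Y=L-D-K$, which also has rank at most $r$. Since $P_\Omega K=0$ and $\mu\ge4$,
$$\Psi(X^1,Y)=\|2D+R+\Delta\|_F^2-2\mu\langle D+P_\Omega R,\,D+P_\Omega\Delta\rangle\le(4.1-1.95\mu)\|D\|_F^2\le-2\mu\varepsilon^2.$$
Lemma 3.1 applies. ∎

**3.2. Proof of Theorem 1.5(b).** No large row is planted here, because the extreme coordinates of a random vector already supply one. Constants may depend on $r$ and $\alpha$, and all estimates hold with probability $1-o(1)$.

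Write $M=L+\Delta$, where $L=\kappa uv^*$ is the leading singular component. Put
$$W=\mu P_\Omega M,\qquad N=\mu P_\Omega L-L,\qquad s=\kappa\sqrt{2\log n/(\delta n)}.$$
The hypotheses give $s=o(\kappa)$ and $1\le s\sqrt{1-\alpha/2}$.

Call row $i$ *small* if $nu_i^2\le\sqrt{\log n}$, *heavy* if $nu_i^2>(2-\alpha/4)\log n$, and *medium* otherwise. Classify the columns likewise using $v$. Representing each singular vector as a normalized Gaussian vector gives the following facts.

- All entries of $U$ and $V$ are $O(\sqrt{\log n/n})$, and $\max_i nu_i^2=(2+o(1))\log n$.
- There are at most $n^{\alpha/4}$ heavy rows and columns.
- The coordinates of $u$, or of $v$, that are not small have total squared mass at most $\log^{-3}n$.

The last two follow from Gaussian tail bounds and Markov's inequality.

*Step 1: norms of the sampling error.* Condition on $U$ and $V$. The entries of $N$ are independent and centered, with variances $\kappa^2u_i^2v_l^2(1-\delta)/\delta$. They are bounded by a number $b$ with $b^2\le Cs^2/\log^3n$. Apply Chebyshev's inequality to the squared norm of the row with largest $|u_i|$, and (2.5) to the whole matrix. This gives
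$$(1-o(1))s\le\|N\|\le Cs.$$
Likewise, (2.5) gives $\|\mu P_\Omega\Delta-\Delta\|=o(1)$. In particular, $\|W-L\|\le Cs$.

Let $N'$ be $N$ with its heavy rows and columns set to zero. We claim that
$$\|N'\|\le\big(\sqrt{1-\alpha/8}+o(1)\big)s. \tag{3.1}$$
By (2.5), its small-by-small and medium-by-medium blocks have norm $o(s)$.

Let $z_l$ be the columns of the medium-by-small block. We have $\mathbb E\|z_l\|^2\le s^2/\log^3n$. The scalar case of (2.4) therefore gives $\|z_l\|^2\le R:=Cs^2/\log^2n$ for all $l$. The matrix $\sum\mathbb Ez_lz_l^*$ is diagonal, with norm at most $(1-\alpha/8)s^2$. Applying (2.4) to the matrices $z_lz_l^*\mathbf 1\{\|z_l\|^2\le R\}$ bounds this block by the right side of (3.1).

The same argument applies to the small-by-medium block. These two blocks share no row or column, so (3.1) follows.

*Step 2: localization.* For each column $v'$ of $V$ we have $\mathbb E\sum_lv_l^2v_l'^2\le3/n$. Hence
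$$\mathbb E\|NV\|_F^2\le3r\kappa^2/(\delta n)=O(s^2/\log n).$$
The same bound holds for $U^*N$, $N'V$ and $U^*N'$. So, after changes of norm $o(s)$, both $N$ and $N'$ have row and column spaces orthogonal to those of $M$. Consequently,
$$\sigma_2(W)\ge(1-o(1))s,\qquad\|\Delta+N'\|\le\max(1,\|N'\|)+o(s)\le(1-c)s. \tag{3.2}$$

Let $y$ and $z$ be the second left and right singular vectors used in $X^1=H_r(W)$. Then
$$\kappa|v^*z|=\|Lz\|\le\sigma_2(W)+\|W-L\|\le Cs,$$
and similarly $\kappa|u^*y|\le Cs$. Thus $|y^*Lz|\le Cs^2/\kappa=o(s)$.

Expanding $\sigma_2(W)=y^*Wz$ and using (3.2) gives $y^*(N-N')z\ge cs$. The left side is at most $\|N\|$ times the sum of the norms of the heavy parts of $y$ and $z$. So one of these two vectors has a coordinate whose square is at least $cn^{-\alpha/4}$. After transposing if necessary, assume that $y_i^2\ge cn^{-\alpha/4}$.

*Step 3: negative energy.* Row $i$ of $W$ is supported on $\Omega$ and has norm at most $\kappa|u_i|+\|W-L\|\le Cs$. Moreover,
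$$\langle e_i^*X^1,e_i^*W\rangle\ge\sigma_2(W)^2y_i^2\ge cs^2n^{-\alpha/4}.$$
Therefore row $i$ of $P_\Omega X^1$ has norm at least $csn^{-\alpha/4}$. Row $i$ of $P_\Omega M=\delta W$ has norm at most $Csn^{-\alpha}$. It follows that
$$D=e_ie_i^*P_\Omega(X^1-M)\quad\text{satisfies}\quad\mu\|D\|_F^2\ge cs^2n^{\alpha/2}.$$

We have $\|X^1-M\|_F\le Cs$ by (2.1), and also $\|\Delta\|_F\le Cs$. For the matrix $Y=L-\mu D/2$, which has rank at most two,
$$
\begin{aligned}
\Psi(X^1,Y)&\le2\|X^1-L\|_F^2+\tfrac12\mu^2\|D\|_F^2-\mu^2\|D\|_F^2+2\mu\|X^1-M\|_F\|\Delta\|_F\\
&\le\mu s^2\big(C-cn^{\alpha/2}\big).
\end{aligned}
$$
Since $s\ge1=\sigma_r(M)$, Lemma 3.1 applies for large $n$. ∎

**3.3. Nuclear norm minimization.** Chen [4] proved that, under independent sampling, NNM recovers a rank $r$ matrix of coherence $\chi$ with probability $1-o(1)$ once $\delta\ge C\chi r\log^2n/n$. The matrices of Theorems 1.2, 1.3 and 1.5(a) satisfy this condition, provided the constant in Theorem 1.5(a) is taken large enough. So do those of Theorem 1.5(b), whose coherence is $O(\log n)$.

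For setting (S), take an independent sample with probability $1-\sqrt{1-\delta}\ge\delta/2$. Reflecting it and adding diagonal positions produces a symmetric sample with probability $\delta$. Additional observations preserve exact recovery by NNM, so NNM succeeds in this setting too.

## 4. Conclusions.

The independence from the singular values that NIHT enjoys under restricted isometry does not survive the passage to entry sensing. NIHT can fail on incoherent matrices at any fixed sampling probability below one, in regimes where NNM succeeds. In the two bounded rank settings of Theorem 1.3, failure begins at a condition number of order exactly $\sqrt{n/(1-\delta)}$. For the constant stepsize $1/\delta$, a quadratic dependence of the sample size on the condition number is necessary in the ranges of Theorem 1.5, even with random singular vectors.

Three questions are not settled here.

1. At bounded rank with independent sampling, our proof needs the cap. Without symmetry, we cannot exclude a very large stepsize caused by near cancellation in $P_U^jG^j$.
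2. Our examples of permanent failure for NIHT are block diagonal. Without that structure we prove only a long delay, and only for capped NIHT.
3. We do not know whether the constant $2$ in Theorem 1.5(b) is also sufficient for convergence.
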